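\documentclass[onecolumn]{autart}
\usepackage{amsmath,amssymb,bm}

\newenvironment{proof}[1][Proof]%
  {\smallskip\par\noindent\textbf{#1\,:\ }}%
  {\hspace*{\fill}\rule{6pt}{6pt}\smallskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\begin{frontmatter}
\title{Nearly Regular Induced Subgraphs via Event-Triggered Local Energies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{keyword}
Nearly regular induced subgraphs, Event-triggered mechanism, Local energy functions, Fixed points, Extremal graph theory
\end{keyword}

\begin{abstract}
We determine how large a nearly regular subnetwork every network must contain. Let $f(n,c)$ be the largest number such that every graph on $n$ vertices has an induced subgraph of at least that order whose maximum degree is at most $c$ times its minimum degree. For fixed $c>1$, Alon, Krivelevich and Sudakov left a polynomial gap between their lower and upper bounds. We close it by proving that $f(n,c)=\Theta(n\ln c/\ln n)$, uniformly for $1+(\ln n)^{-1/3}\le c\le n$. For $c=1+\epsilon$, this replaces the lower bound $n^{\Omega(\epsilon^2/\ln(1/\epsilon))}$ with the optimal $\Omega(\epsilon n/\ln n)$. The proof treats each vertex as an agent with a local energy function, which changes only when the agent's degree leaves a tolerance band.
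\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec:intro}

Networks whose nodes have nearly equal degrees are easier to analyze than general ones. Under a gossip protocol, for example, all their agents are active about equally often. It is therefore natural to ask how many nodes of an arbitrary network can be retained so that the links among them form a nearly regular graph. The difficulty is that discarding nodes of atypical degree changes the degrees of the others, and the corrections can cascade.

Let $f(n,c)$ be the largest number such that every graph on $n$ vertices has an induced subgraph on at least $f(n,c)$ vertices whose maximum degree is at most $c$ times its minimum degree. The case $c=1$ is a problem of Erd\H{o}s, Fajtlowicz and Staton. Alon, Krivelevich and Sudakov~\cite{AKS} raised the problem of estimating $f(n,c)$ for $c>1$. For fixed $c>2.1$ and fixed small $\epsilon>0$, they proved
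\begin{align}
n^{1-O(1/c)}\le f(n,c)\le O\Big(\frac{cn}{\ln n}\Big),
\qquad
f(n,1+\epsilon)\ge n^{\Omega(\epsilon^2/\ln(1/\epsilon))}. \label{eq:old}
\end{align}
These bounds do not determine the exponent of $n$ for any fixed $c>1$, and the exponent in the lower bound tends to zero with $\epsilon$. We are not aware of any later improvement of the lower bounds in~\eqref{eq:old}. Related work treats regular induced subgraphs of random graphs~\cite{KSW}. Other work finds regular or almost regular subgraphs that retain a large degree~\cite{ES,JS}, with no requirement that they be induced or contain a nearly linear number of vertices.

In this paper, we settle the problem for every fixed $c>1$, and for a wide range of $c$ depending on $n$. We show that
\begin{align}
f(n,c)=\Theta\Big(\frac{n\ln c}{\ln n}\Big)
\qquad\text{for}\qquad 1+(\ln n)^{-1/3}\le c\le n, \label{eq:new}
\end{align}
with absolute implied constants. The exactly regular case $c=1$ is not resolved here.

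Our construction has parallels with the scheme of Bhar, Bai, George and Busart~\cite{BBGB} for distributed Bayesian learning. There, each agent holds a local energy function of a common parameter, and a gossiping pair contributes the sum of its two local drifts to the network average. Each agent also has an event trigger, so that it transmits only when a local error exceeds a moving threshold (see~\cite{NGC} for the earlier history of such triggers). We borrow the additive local energies, and our pairwise sums and trigger resemble those of that scheme. We do not need the random clocks, the injected noise or the convergence theorems of~\cite{BBGB}.

Our common parameter is the logarithm of a target degree, and an agent's energy determines the weight with which it is selected. The trigger serves two purposes. An agent that is not triggered has its degree within the tolerance band, which gives near regularity. A triggered loss of weight incurs a definite cost in a balance law, and this cost can be met only if the selected weight is large on average. A fixed-point argument forces every agent to contribute to this cost.

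Section~\ref{sec:prelim} gives the definitions and the tools we cite, and Section~\ref{sec:mech} introduces the event-triggered energies. Section~\ref{sec:results} proves the lower bounds, which are discussed in Section~\ref{sec:disc}. Section~\ref{sec:examples} gives two examples that match them, and Section~\ref{sec:concl} concludes. Four supporting lemmas are proved in the Appendix.

\textbf{Notation}: Throughout, $\mathcal G(\mathcal V,\mathcal E)$ is a simple undirected graph on $\mathcal V=\{1,\dots,n\}$ with adjacency matrix $A$. Its vertices are also called agents. For $S\subseteq\mathcal V$, we write $\deg_S(i)$ for the number of neighbors of $i$ in $S$, and $\Delta(S)$ and $\delta(S)$ for the maximum and minimum of $\deg_S(i)$ over $i\in S$. For $\bm a\in[0,1]^n$, let $|\bm a|=\sum_i a_i$ and $\operatorname{supp}\bm a=\{i:a_i>0\}$. For a real $x$, let $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$. A prime denotes differentiation in the parameter $w$.

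\section{Preliminaries}\label{sec:prelim}

\subsection{Nearly regular sets and balanced weights}

A nonempty set $S\subseteq\mathcal V$ is \emph{$c$-nearly regular} if $\Delta(S)\le c\,\delta(S)$. In particular, independent sets are $c$-nearly regular for every $c\ge1$. Thus $f(n,c)$ is the minimum, over graphs of order $n$, of the largest size of such a set.

We first work with weights $\bm a\in[0,1]^n$ in place of sets. The weighted degree of agent $i$ is $(A\bm a)_i$, and the weighted number of edges is
\begin{align}
Q(\bm a)=\sum_{\{i,j\}\in\mathcal E}a_ia_j=\tfrac12\bm a^\top A\bm a .
\end{align}
For $K>1$ and $d>0$, we call $\bm a$ \emph{$(K,d)$-balanced} if
\begin{align}
d/K\le (A\bm a)_i\le d\qquad\text{for every } i\in\operatorname{supp}\bm a. \label{eq:balanced}
\end{align}

For $d_0\ge1$, let $\sigma=\sigma(\mathcal G,d_0)$ be the largest size of a set $S$ with $\Delta(S)\le d_0$. Then
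\begin{align}
|\bm a|-\frac{Q(\bm a)}{d_0}\le\sigma\qquad\text{for every }\bm a\in[0,1]^n. \label{eq:sigma}
\end{align}
Indeed, the left side is affine in each coordinate, so its maximum is attained at the indicator vector of some set $S$. No $i\in S$ has $\deg_S(i)>d_0$, since removing it would increase the value. The maximum is therefore at most $|S|\le\sigma$.

\subsection{Cited tools}

We use three standard results.
\begin{enumerate}
\item \emph{Brouwer's theorem.} A continuous map from a closed cube to itself has a fixed point.
\item \emph{Hoeffding's inequality}~\cite{Hoeffding}. If $Z$ is a sum of independent random variables with values in intervals of lengths $\ell_1,\ell_2,\dots$, then $\mathbb P(|Z-\mathbb EZ|>t)\le2\exp(-2t^2/\sum_j\ell_j^2)$.
\item \emph{The local lemma}~\cite{EL,AS}. Suppose each of finitely many events has probability at most $p$ and is mutually independent of all but at most $D$ of the others. If $ep(D+1)\le1$, then with positive probability none of them occurs.
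\end{enumerate}

\section{Local Energies with Event-triggering}\label{sec:mech}

\subsection{Local and pairwise energies}

Fix $K>1$ and $d_0\ge1$. The agents share a scalar parameter $w\in[0,T]$, which specifies a target degree $d(w)$, where
\begin{align}
T=\ln(Kn),\qquad d(w)=d_0e^w. \label{eq:target}
\end{align}
Agent $i$ has a continuously differentiable energy $E_i:[0,T]\to[0,\infty)$. Its weight and its relative degree are
\begin{align}
a_i(w)=e^{-E_i(w)}\in(0,1],\qquad r_i(w)=\frac{(A\bm a(w))_i}{d(w)}. \label{eq:weights}
\end{align}
An edge $\{i,j\}$ has weight $a_ia_j=e^{-E_i-E_j}$. In the language of~\cite{BBGB}, this is the unnormalized posterior of the pair, and its logarithmic derivative $-(E_i'+E_j')$ is the pair's Langevin drift. Since the drift splits into two local terms, a sum over pairs becomes a sum over agents:
\begin{align}
\frac{\mathrm d}{\mathrm dw}Q(\bm a)=-\sum_{\{i,j\}\in\mathcal E}(E_i'+E_j')\,a_ia_j=\sum_{i=1}^n a_i'\,(A\bm a)_i. \label{eq:pairs}
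\end{align}

\subsection{Event-triggering mechanism}

Agent $i$ is \emph{triggered} at $w$ if $r_i(w)\notin[1/K,1]$. Its signed error is $\psi(r_i)$, where
\begin{align}
\psi(r)=\begin{cases} r-1, & r>1,\\ 0, & 1/K\le r\le1,\\ r-1/K, & r<1/K.\end{cases} \label{eq:psi}
\end{align}
Given a gain $\beta>0$, we require
\begin{align}
E_i'(w)=-\beta\,\psi(r_i(w)),\qquad\text{equivalently}\qquad a_i'=\beta a_i\psi(r_i). \label{eq:trigger}
\end{align}
Hence a weight rises only when its degree is above the band, and falls only when its degree is below it:
\begin{align}
a_i'>0\ \Longrightarrow\ (A\bm a)_i>d(w),\qquad
a_i'<0\ \Longrightarrow\ (A\bm a)_i<d(w)/K. \label{eq:signs}
\end{align}
In place of an initial condition, we impose
\begin{align}
\min_{w\in[0,T]}E_i(w)=0\qquad\text{for every } i. \label{eq:normal}
\end{align}
Thus each weight reaches $1$ somewhere and never exceeds it. Lemma~\ref{lem:exist} in the Appendix shows that \eqref{eq:trigger} and~\eqref{eq:normal} have a common solution for every $\beta>0$. We fix one such solution for each $\beta$.

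\section{Results}\label{sec:results}

Section~\ref{sec:avg} derives a balance law for the whole network. Section~\ref{sec:frac} uses it to find balanced weights with a large sum, and Section~\ref{sec:round} turns these weights into nearly regular sets.

\subsection{Aggregate dynamics}\label{sec:avg}

For $0\le p\le q\le T$, define the total rise and the total fall of the weights by
\begin{align}
R[p,q]=\sum_i\int_p^q(a_i')^+\,\mathrm dw,\qquad F[p,q]=\sum_i\int_p^q(a_i')^-\,\mathrm dw,
\end{align}
and put $R=R[0,T]$ and $F=F[0,T]$. Because every weight reaches $1$,
\begin{align}
|\bm a(T)|+F=|\bm a(0)|+R\ge n. \label{eq:variation}
\end{align}
We also define the weighted triggering error and a potential,
\begin{align}
Y(w)=\sum_i a_i\,\psi(r_i)^2,\qquad \Phi(w)=\frac{Q(\bm a)}{d(w)}-|\bm a|=\sum_i a_i\Big(\frac{r_i}{2}-1\Big).
\end{align}
Equation~\eqref{eq:pairs} and the relation $d'=d$ give
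\begin{align}
\Phi'=\sum_i a_i'(r_i-1)-\frac{Q(\bm a)}{d(w)}. \label{eq:dphi}
\end{align}
If $r_i>1$, then $r_i-1=\psi(r_i)$. If $r_i<1/K$, then $r_i-1=\psi(r_i)-(1-1/K)$. Otherwise $a_i'=\psi(r_i)=0$. In all three cases,~\eqref{eq:trigger} yields
\begin{align}
a_i'(r_i-1)=\beta a_i\psi(r_i)^2+\Big(1-\frac1K\Big)(a_i')^-. \label{eq:cost}
\end{align}
Inserting~\eqref{eq:cost} in~\eqref{eq:dphi} and integrating, we obtain
\begin{align}
\beta\int_0^TY\,\mathrm dw+\Big(1-\frac1K\Big)F=\Phi(T)-\Phi(0)+\int_0^T\frac{Q(\bm a)}{d(w)}\,\mathrm dw. \label{eq:identity}
\end{align}

It remains to bound the two boundary terms. By~\eqref{eq:sigma}, $-\Phi(0)\le\sigma$. Since $d(T)\ge Kn$, we have $r_i(T)\le1/K$ for all $i$, so $\Phi(T)\le-(1-1/K)|\bm a(T)|$. Combining these bounds with \eqref{eq:variation} and~\eqref{eq:identity} gives the balance law
\begin{align}
\beta\int_0^TY\,\mathrm dw+\Big(1-\frac1K\Big)n\le\sigma+\int_0^T\frac{Q(\bm a)}{d(w)}\,\mathrm dw. \label{eq:balance}
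\end{align}

\subsection{Analysis of the weights}\label{sec:frac}

The first term of~\eqref{eq:balance} forces the triggering error to vanish as the gain grows. The second keeps the weights from vanishing with it.

\begin{theorem}\label{thm:frac}
Let $\mathcal G$ be a graph of order $n$, let $K>1$ and $d_0\ge1$, and let $\sigma=\sigma(\mathcal G,d_0)$. Let $M$ be either of the quantities
\begin{align}
M_1=2\Big(\Big(1-\frac1K\Big)n-\sigma\Big),\qquad
M_2=\Big(\frac n2-\sigma\Big)\ln\frac K2,
\end{align}
where $M_2$ is allowed only if $K>2$. Then there exist $d\ge d_0$ and a $(K,d)$-balanced vector $\bm a^*\in[0,1]^n$ with
\begin{align}
|\bm a^*|\ge\frac{M}{\ln(Kn)}.
\end{align}
\end{theorem}

\begin{proof}
We let $\beta\to\infty$ with $\mathcal G$, $K$ and $d_0$ fixed. Implied constants in this proof may depend on these three, but not on $\beta$. Since $\sigma\le n$ and $Q(\bm a)/d(w)\le n^2$, the balance law gives
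\begin{align}
\int_0^TY\,\mathrm dw\le\frac{n+n^2T}{\beta}. \label{eq:Ysmall}
\end{align}

We claim that
\begin{align}
\int_0^T|\bm a(w)|\,\mathrm dw\ge M-O(\beta^{-1/2}). \label{eq:mass}
\end{align}
For $M=M_1$, use $r\le1+|\psi(r)|$ and the Cauchy--Schwarz inequality to get
\begin{align}
\frac{Q(\bm a)}{d(w)}=\frac12\sum_i a_ir_i\le\frac12|\bm a|+\frac12\sqrt{nY}.
\end{align}
By~\eqref{eq:Ysmall}, $\int_0^T\sqrt{nY}\,\mathrm dw\le(nT\int_0^TY\,\mathrm dw)^{1/2}=O(\beta^{-1/2})$. Hence~\eqref{eq:mass} follows from~\eqref{eq:balance}. For $M=M_2$, it follows from Lemma~\ref{lem:window} in the Appendix.

Now choose $w_\beta\in[0,T]$ to maximize $|\bm a(w)|-\sqrt\beta\,Y(w)$. The maximum is at least the average, so \eqref{eq:Ysmall} and~\eqref{eq:mass} give
\begin{align}
|\bm a(w_\beta)|-\sqrt\beta\,Y(w_\beta)\ge\frac MT-O(\beta^{-1/2}).
\end{align}
As $Y\ge0$ and $|\bm a|\le n$, this implies both $|\bm a(w_\beta)|\ge M/T-O(\beta^{-1/2})$ and $Y(w_\beta)=O(\beta^{-1/2})$.

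By compactness, along some sequence of gains the pair $(w_\beta,\bm a(w_\beta))$ converges to a point $(w^*,\bm a^*)\in[0,T]\times[0,1]^n$. Put $d=d(w^*)\ge d_0$. Then $|\bm a^*|\ge M/T$, and the continuity of $\psi$ gives
\begin{align}
\sum_i a_i^*\,\psi\Big(\frac{(A\bm a^*)_i}{d}\Big)^2=0.
\end{align}
Every term is nonnegative, so every term vanishes. This is~\eqref{eq:balanced}.
\end{proof}

\subsection{Nearly regular induced subgraphs}\label{sec:round}

Lemma~\ref{lem:round} in the Appendix rounds a $(K,d)$-balanced vector $\bm a^*$ with $d\ge10^4$ to a set of size at least $|\bm a^*|$. The degree of each retained agent changes by at most $25\sqrt{d\ln d}$. We choose $d_0$ to make this change harmless. If $\sigma$ is then too large for Theorem~\ref{thm:frac} to be useful, the graph has a large set of small maximum degree, and we use that set instead.

\begin{theorem}\label{thm:lower}
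For all $n\ge2$ and $0<\epsilon\le1$,
\begin{align}
f(n,1+\epsilon)\ge\min\Big\{\frac{\epsilon n}{4\ln(2n)},\ \frac{\epsilon^3n}{10^7\ln(e/\epsilon)}\Big\}. \label{eq:small}
\end{align}
For $10^{10}\le c\le n$,
\begin{align}
f(n,c)\ge\frac{n\ln c}{25\ln n}. \label{eq:large}
\end{align}
\end{theorem}

\begin{proof}
Let $\mathcal G$ be any graph of order $n$. To prove~\eqref{eq:small}, put $\ell=\ln(e/\epsilon)\ge1$ and take
\begin{align}
K=\frac1{1-\epsilon/4},\qquad d_0=\frac{10^6\ell}{\epsilon^2}.
\end{align}
Then $\ln d_0=\ln10^6+2(\ell-1)+\ln\ell\le14\ell$. Since $d/\ln d$ increases for $d\ge e$, every $d\ge d_0$ satisfies $d/\ln d\ge4\cdot10^4/\epsilon^2$, that is,
\begin{align}
25\sqrt{d\ln d}\le\epsilon d/8. \label{eq:rounderr}
\end{align}

Suppose first that $\sigma\ge\epsilon n/8$. Greedy selection within a set of size $\sigma$ and maximum degree at most $d_0$ gives an independent set of size at least $\sigma/(d_0+1)\ge\epsilon^3n/(10^7\ell)$.

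Otherwise $M_1\ge\epsilon n/4$. As $K\le2$, Theorem~\ref{thm:frac} and Lemma~\ref{lem:round} give some $d\ge d_0$ and a set $S$ with $|S|\ge\epsilon n/(4\ln(2n))$. By \eqref{eq:balanced} and~\eqref{eq:rounderr},
\begin{align}
\Big(1-\frac{3\epsilon}8\Big)d\le\delta(S)\le\Delta(S)\le\Big(1+\frac\epsilon8\Big)d.
\end{align}
Because $(1+\epsilon)(1-3\epsilon/8)\ge1+\epsilon/4$, the set $S$ is $(1+\epsilon)$-nearly regular. This proves~\eqref{eq:small}.

To prove~\eqref{eq:large}, take $K=c^{1/4}$ and $d_0=c$. If $\sigma\ge n/4$, consider a set of size $\sigma$ with maximum degree at most $c$. Split it into the vertices that are isolated in it and the remaining vertices. Each nonempty part is $c$-nearly regular, and one part has at least $n/8$ vertices. This suffices because $c\le n$.

If $\sigma<n/4$, we use $M_2$. Since $10^{10}\le c\le n$, we have $\ln(K/2)\ge\frac15\ln c$ and $\ln(Kn)\le\frac54\ln n$. Theorem~\ref{thm:frac} and Lemma~\ref{lem:round} therefore give some $d\ge c$ and a set $S$ with $|S|\ge n\ln c/(25\ln n)$. Moreover, $d/\ln d\ge c/\ln c\ge2500\sqrt c$, so $25\sqrt{d\ln d}\le d/(2K)$. All degrees in $S$ thus lie in $[d/(2K),2d]$, and $\Delta(S)/\delta(S)\le4K\le c$.
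\end{proof}

\begin{theorem}\label{thm:main}
There are absolute constants $C_1,C_2,n_0>0$ such that, for all $n\ge n_0$ and $1+(\ln n)^{-1/3}\le c\le n$,
\begin{align}
C_1\frac{n\ln c}{\ln n}\le f(n,c)\le C_2\frac{n\ln c}{\ln n}.
\end{align}
\end{theorem}

\begin{proof}
For $c=1+\epsilon\le2$, we have $\epsilon/2\le\ln c\le\epsilon$ and $\epsilon^{-2}\ln(e/\epsilon)\le\epsilon^{-3}\le\ln n$. The lower bound then follows from~\eqref{eq:small}. For $2\le c\le10^{10}$ it follows from $f(n,c)\ge f(n,2)$, and for larger $c$ it is~\eqref{eq:large}. The upper bound is proved in Section~\ref{sec:examples}, as~\eqref{eq:up1} for $c\ge2$ and as~\eqref{eq:up2} for $c\le2$.
\end{proof}

\section{Discussions}\label{sec:disc}

Each factor in the bound $\epsilon n/\ln n$ has a separate source. The factor $n$ comes from~\eqref{eq:normal}, which makes every agent reach full weight. The factor $\epsilon$ is the width of the tolerance band, which~\eqref{eq:cost} charges for each unit of weight lost. The logarithm is the length of the parameter range. All degree scales are treated in a single identity, so we divide by the number of scales once. An iterative argument that lost a constant factor at each scale would lose a power of $n$.

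The condition~\eqref{eq:normal} cannot simply be replaced by starting from $\bm a=\bm 1$ and clipping the weights at $1$. That process is a continuous form of deleting vertices of low degree. A clipped agent can keep an arbitrarily high degree in it, so only one side of~\eqref{eq:balanced} is controlled. The fixed point chooses initial energies for which clipping is never needed. This step is not constructive, and we make no claim about running time.

Several ingredients besides those of~\cite{BBGB} have precedents. Equal weighted degrees on the support of a critical point of $Q$ on the simplex appear in the work of Motzkin and Straus~\cite{MS}. Equation~\eqref{eq:trigger} is a Lotka--Volterra system~\cite{HS} with a dead zone. The identity~\eqref{eq:identity} and the limit $\beta\to\infty$ resemble the energy balance and the vanishing-viscosity limit for rate-independent systems~\cite{MR}. Our rounding lemma combines digit-by-digit rounding~\cite{BS,LSV} with repeated halving by the local lemma, as in~\cite{Alon}.

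Finally,~\eqref{eq:small} remains useful below the range of Theorem~\ref{thm:main}. For fixed $0<\gamma<1/3$, it gives $f(n,1+n^{-\gamma})=\Omega(n^{1-3\gamma}/\ln n)$. We do not know whether this is sharp. Our rounding error exceeds $1$, so the method as it stands says nothing about $c=1$.

\section{Extremal Examples}\label{sec:examples}

In this section $n$ is sufficiently large. It is enough to construct graphs with at least $n$ vertices, since deleting vertices creates no new induced subgraphs.

\subsection{Disjoint cliques}

For $c\ge2$, we use cliques of geometrically increasing sizes, following~\cite{AKS}. Let $L=\lfloor\frac12\log_2n\rfloor$. For each $m\in\{2,4,\dots,2^L\}$, take $\lceil n/(Lm)\rceil\le2n/(Lm)$ disjoint cliques of order $m$.

Let $S$ be $c$-nearly regular in their disjoint union, and put $k=\delta(S)+1$. A clique that meets $S$ has order $m\ge k$ and contains at most $\min\{m,ck\}$ vertices of $S$. Summing over powers of two gives
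\begin{align}
|S|\le\frac{2n}L\sum_{m\ge k}\min\Big\{1,\frac{ck}m\Big\}\le\frac{2n}L(\log_2c+3)=O\Big(\frac{n\ln c}{\ln n}\Big). \label{eq:up1}
\end{align}

\subsection{Disjoint graded random graphs}

Let $n^{-1/12}\le\epsilon\le1$. To gain a factor of $\epsilon$, we replace the cliques with the graphs $H_m$ of Lemma~\ref{lem:gadget} in the Appendix. These are random graphs whose edge probabilities vary with the vertices, a device also used in~\cite{AKS} to bound $f(n,1)$.

Let $m$ range over the powers of two in $[n^{1/3},n^{2/3}]$, and let $L\ge\frac14\log_2n$ be their number. Each such $m$ satisfies $\epsilon\ge m^{-1/4}$. Take $\lceil n/(Lm)\rceil\le2n/(Lm)$ disjoint copies of each $H_m$.

Let $S$ be $(1+\epsilon)$-nearly regular in their disjoint union, and write $\delta=\delta(S)$, so that $\Delta(S)\le2\delta$. If $S$ meets a copy of $H_m$, the intersection is $(1+\epsilon)$-nearly regular and has at least $\delta+1$ vertices. By Lemma~\ref{lem:gadget}(b), this forces $m\ge(\delta+1)/(16\epsilon)$. By Lemma~\ref{lem:gadget}(a), the intersection has at most $16(\delta+1)+64\ln n$ vertices. The reciprocals of the powers of two that are at least $x$ sum to at most $2/x$, so
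\begin{align}
|S|\le\frac{2n}L\Big(16(\delta+1)\frac{32\epsilon}{\delta+1}+\frac{128\ln n}{n^{1/3}}\Big)=O\Big(\frac{\epsilon n}{\ln n}\Big). \label{eq:up2}
\end{align}

\section{Conclusions and future work}\label{sec:concl}

We have determined, up to an absolute constant, the order of the largest $c$-nearly regular induced subgraph that every graph on $n$ vertices must contain, for $1+(\ln n)^{-1/3}\le c\le n$. The lower bound follows from a balance law for event-triggered local energies. Two questions are not answered by this work: whether a subgraph of this order can be found in polynomial time, and how $f(n,c)$ behaves for $c$ closer to $1$, including the problem of Erd\H{o}s, Fajtlowicz and Staton.

\section*{Appendix}

\begin{lemma}\label{lem:exist}
For every $\beta>0$, there are continuously differentiable functions $E_1,\dots,E_n$ on $[0,T]$ that satisfy \eqref{eq:trigger} and~\eqref{eq:normal}.
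\end{lemma}

\begin{proof}
For $\bm z\in[0,\beta nT]^n$, consider the initial value problem
\begin{align}
E_i'=-\beta\,\psi\Big(\frac1{d(w)}\sum_jA_{ij}\exp(-E_j^+)\Big),\qquad E_i(0)=z_i. \label{eq:ivp}
\end{align}
The right side is continuous in $w$ and globally Lipschitz in $(E_1,\dots,E_n)$, uniformly in $w$. Hence there is a unique solution $E_i(w;\bm z)$ on $[0,T]$, and it depends continuously on $\bm z$ in the uniform norm. The argument of $\psi$ lies in $[0,n]$, so $|E_i'|\le\beta n$. Consequently,
\begin{align}
\Gamma_i(\bm z)=z_i-\min_{w\in[0,T]}E_i(w;\bm z)
\end{align}
lies in $[0,\beta nT]$, and $\Gamma$ is a continuous map from the cube to itself.

By Brouwer's theorem, $\Gamma$ has a fixed point. There $\min_wE_i(w)=0$ for every $i$, which is~\eqref{eq:normal}. In particular $E_j^+=E_j$ throughout, so~\eqref{eq:ivp} coincides with~\eqref{eq:trigger}.
\end{proof}

\begin{lemma}\label{lem:window}
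If $K>2$, every solution of \eqref{eq:trigger} and~\eqref{eq:normal} satisfies
\begin{align}
\int_0^T|\bm a(w)|\,\mathrm dw\ge\Big(\frac n2-\sigma\Big)\ln\frac K2 .
\end{align}
\end{lemma}

\begin{proof}
Put $\tau=\ln(K/2)$, so that $0<\tau<T$. Fix $q\in[0,T]$ and let $p=(q-\tau)^+$. For $w\in[p,q]$, define
\begin{align}
b_i(w)=\min_{t\in[w,q]}a_i(t),\qquad J(w)=Q(\bm a(w))-Q(\bm b(w)).
\end{align}
Thus $b_i(w)$ is the part of the weight at $w$ that survives until $q$. We have $\bm b\le\bm a$ coordinatewise and $\bm b(q)=\bm a(q)$, so $J\ge0$ and $J(q)=0$. For $p\le u<v\le q$,
\begin{align}
0\le b_i(v)-b_i(u)\le a_i(v)-\min_{t\in[u,v]}a_i(t)\le\int_u^v(a_i')^+\,\mathrm dw.
\end{align}
Hence $b_i$ is Lipschitz, and $0\le b_i'\le(a_i')^+$ almost everywhere.

On $[p,q]$, we have $d(w)\ge d(p)$ and $d(w)/K\le d(p)/2$. Using first $A\bm b\le A\bm a$ and then~\eqref{eq:signs}, we find that almost everywhere
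\begin{align}
J'&\ge\sum_i\big((a_i')^+-b_i'\big)(A\bm a)_i-\sum_i(a_i')^-(A\bm a)_i \nonumber\\
&\ge d(p)\sum_i\Big((a_i')^+-b_i'-\frac12(a_i')^-\Big).
\end{align}
Integrating over $[p,q]$ and rearranging gives
\begin{align}
|\bm a(q)|\ge R[p,q]-\frac12F[p,q]+\Big(|\bm b(p)|+\frac{J(p)}{d(p)}\Big). \label{eq:window}
\end{align}

The term in parentheses is always nonnegative. When $q\le\tau$, we have $p=0$ and can say more. Since $A$ has nonnegative entries, $J(0)\ge Q(\bm a(0)-\bm b(0))$. Applying~\eqref{eq:sigma} to $\bm a(0)-\bm b(0)$ then shows that the term in parentheses is at least $|\bm a(0)|-\sigma$.

Now integrate~\eqref{eq:window} over $q\in[0,T]$. A point $w$ lies in $[(q-\tau)^+,q]$ for a set of $q$ of length $\min\{\tau,T-w\}$. By~\eqref{eq:signs}, a weight can rise only where $d(w)<n$, and there $T-w>\ln K>\tau$. The rises therefore contribute exactly $\tau R$, and the integral of $F[p,q]$ is at most $\tau F$. Thus
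\begin{align}
\int_0^T|\bm a(q)|\,\mathrm dq\ge\tau\Big(|\bm a(0)|+R-\frac F2-\sigma\Big).
\end{align}
By~\eqref{eq:variation}, $|\bm a(0)|+R$ is at least $F$ and at least $n$. The right side is therefore at least $\tau(n/2-\sigma)$.
\end{proof}

\begin{lemma}\label{lem:round}
Let $d\ge10^4$, and let $\bm a\in[0,1]^n$ satisfy $(A\bm a)_i\le d$ for all $i\in\operatorname{supp}\bm a$. Then there is a set $S\subseteq\operatorname{supp}\bm a$ with $|S|\ge|\bm a|$ and
\begin{align}
|\deg_S(i)-(A\bm a)_i|\le25\sqrt{d\ln d}\qquad\text{for every } i\in S.
\end{align}
\end{lemma}

\begin{proof}
For $k\ge1$, put
\begin{align}
N_k=2^{k+1}d,\qquad \eta_k=2^{-k}\big(1+\sqrt{8N_k\ln N_k}\big).
\end{align}
Since $\ln N_k\le(k+2)\ln d$ and $\sum_{k\ge1}2^{-k/2}\sqrt{k+2}<6$, we have
\begin{align}
1+\sum_{k\ge1}\eta_k\le2+24\sqrt{d\ln d}\le25\sqrt{d\ln d}\le d. \label{eq:total}
\end{align}

Choose $k_0\ge1$ with $2^{k_0}\ge n$, and round every coordinate of $\bm a$ up to a multiple of $2^{-k_0}$. This preserves the support and changes each weighted degree by at most $1$. We then perform stages $k=k_0,\dots,1$. Stage $k$ replaces a vector $\bm x\in[0,1]^n$ of multiples of $2^{-k}$ with a vector of multiples of $2^{-(k-1)}$. It will neither enlarge the support nor decrease the sum, and it will change the weighted degree of each $i\in\operatorname{supp}\bm x$ by at most $\eta_k$.

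Suppose the earlier stages have these properties. By~\eqref{eq:total}, $(A\bm x)_i\le2d$ on $\operatorname{supp}\bm x$. Each agent in the support thus has at most $N_k$ neighbors in the support. Pair up arbitrarily the agents whose weights are odd multiples of $2^{-k}$. In each pair, an independent fair coin selects one agent to gain $2^{-k}$, and the other loses $2^{-k}$. If one agent is left unpaired, it gains $2^{-k}$. The new weights are multiples of $2^{-(k-1)}$ in $[0,1]$, the support does not grow, and the sum does not decrease.

For $i\in\operatorname{supp}\bm x$, the weighted degree changes by $2^{-k}(Z_i+\theta_i)$. Here $\theta_i\in\{0,1\}$ accounts for the unpaired agent, and $Z_i$ is a sum of at most $N_k$ independent signs, one for each pair containing exactly one neighbor of $i$. By Hoeffding's inequality,
\begin{align}
\mathbb P\big(|Z_i|>\sqrt{8N_k\ln N_k}\big)\le2N_k^{-4}.
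\end{align}
Each of these events depends on at most $N_k$ coins, and each coin affects at most $2N_k$ events. Each event is therefore mutually independent of all but at most $2N_k^2-1$ others. Since $4e/N_k^2\le1$, the local lemma gives an outcome in which none occurs. We use that outcome for stage $k$.

After stage $1$, the vector is the indicator of a set $S\subseteq\operatorname{supp}\bm a$ with $|S|\ge|\bm a|$. Every $i\in S$ was in the support at all stages, so~\eqref{eq:total} bounds the total change in its degree.
\end{proof}

\begin{lemma}\label{lem:gadget}
For every sufficiently large $m$, there is a graph $H_m$ of order $m$ in which every nonempty vertex set $S$ has the following properties.
\begin{enumerate}
\item[(a)] $|S|\le8\Delta(S)+2+64\ln m$.
\item[(b)] If $m^{-1/4}\le\epsilon\le1$ and $S$ is $(1+\epsilon)$-nearly regular, then $|S|\le16\epsilon m$.
\end{enumerate}
\end{lemma}

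\begin{proof}
Join distinct $i,j\in\{1,\dots,m\}$ independently with probability $p_{ij}=\frac14+\frac{i+j}{4m}$. For $i\in S$, let $\mu_S(i)=\sum_{j\in S\setminus\{i\}}p_{ij}$. Fix $U\subseteq S$ and put $k=|S|$. The sum $\sum_{i\in U}\deg_S(i)$ involves at most $k^2/2$ independent edge indicators, each with coefficient at most $2$. By Hoeffding's inequality,
\begin{align}
\Big|\sum_{i\in U}\big(\deg_S(i)-\mu_S(i)\big)\Big|\le2k^{3/2}\sqrt{\ln m} \label{eq:conc}
\end{align}
fails with probability at most $2m^{-4k}$. There are at most $(2m)^k$ choices of $(S,U)$ with $|S|=k$, and $\sum_{k\ge1}2(2/m^3)^k<1$ for $m\ge2$. Hence some graph $H_m$ satisfies~\eqref{eq:conc} for all $U\subseteq S$.

For (a), take $U=S$ in~\eqref{eq:conc}. This gives
\begin{align}
\Delta(S)\ge\frac{k-1}4-2\sqrt{k\ln m}\ge\frac k8-\frac14-8\ln m,
\end{align}
which rearranges to the claim.

For (b), suppose that $k>16\epsilon m$, so that $k>16m^{3/4}$. List the elements of $S$ as $i_1<\dots<i_k$, and let $h=\lfloor k/2\rfloor\ge k/3$. For $1\le t\le h$,
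\begin{align}
\mu_S(i_{k-h+t})-\mu_S(i_t)=\frac{(k-2)(i_{k-h+t}-i_t)}{4m}\ge\frac{k(k-2)}{8m}.
\end{align}
Apply~\eqref{eq:conc} to the $h$ largest and to the $h$ smallest elements of $S$, and subtract. Since $\Delta(S)-\delta(S)\le\epsilon\,\delta(S)\le\epsilon k$, we obtain
\begin{align}
h\epsilon k\ge h\,\frac{k(k-2)}{8m}-4k^{3/2}\sqrt{\ln m}.
\end{align}
Dividing by $hk$ yields
\begin{align}
\epsilon\ge\frac{k-2}{8m}-12\sqrt{\frac{\ln m}k}>2\epsilon-\frac1{4m}-3m^{-3/8}\sqrt{\ln m}.
\end{align}
For sufficiently large $m$, this contradicts $\epsilon\ge m^{-1/4}$.
\end{proof}

\end{document}
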